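# A short proof of the oracle property of the maximum marginal likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rousseau and Szabó proved, for general nonparametric models, that the maximum marginal likelihood estimator selects a hyper-parameter whose rate is close to the oracle rate. We give a short, self-contained proof of this theorem. One elementary inequality bounds the probability of a wrong selection in terms of a testing affinity, and the affinity is then estimated by subadditivity. The proof needs no bound in probability on any marginal likelihood, no global test and no second moment of the log-likelihood. The same argument gives the contraction rate of the empirical Bayes posterior.

## 1. Introduction

The behaviour of a nonparametric Bayesian procedure often depends strongly on a hyper-parameter of the prior, such as a scale, a regularity or a truncation level. Empirical Bayes methods estimate it from the data. Given observations $\mathbf x_n$ with density $p^n_\theta$ and priors $\Pi(\cdot|\lambda)$, $\lambda\in\Lambda_n$, the maximum marginal likelihood estimator (hereafter MMLE) is any

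$$
\hat\lambda_n\in\operatorname*{argmax}_{\lambda\in\Lambda_n}\bar m(\mathbf x_n|\lambda),\qquad \bar m(\mathbf x_n|\lambda)=\int p^n_\theta(\mathbf x_n)\,d\Pi(\theta|\lambda).
$$

Its limit in parametric models was described in [10]. The general nonparametric result is Theorem 2.1 of Rousseau and Szabó [11]. They attach to each $\lambda$ a rate $\varepsilon_n(\lambda)$, determined by the prior mass near the true parameter $\theta_0$, and show that $\hat\lambda_n$ falls in the set $\Lambda_0$ where this rate is nearly minimal. Their approach was recently adapted to truncation levels in nonlinear inverse problems in [7]. A different, variational route to empirical Bayes contraction rates is taken in [13], for discrete hyper-parameters and for priors with a particular mixture structure. It has other assumptions and bypasses the location of $\hat\lambda_n$. For the theorem in its original generality we know of no proof other than that of [11].

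That proof separates the good marginal likelihoods from the bad ones by a deterministic threshold. The evidence lower bound of [5, Lemma 10] puts one good value above the threshold. To put all the bad values below it, local tests are combined into a test for each slice of the parameter space, and these into a global test for each point of a net of hyper-parameters. A union bound and Markov's inequality then leave four sums to be controlled.

In this paper we show that the threshold, both bounds in probability and the combination of tests can all be avoided. More precisely, we work with the testing affinity

$$
A(g)=\int p^n_{\theta_0}\wedge g\;d\mu \tag{1.1}
$$

of a nonnegative, not necessarily integrable, function $g$. Lemma 3.1 says that a good marginal likelihood is unlikely to lie below a function of small affinity. Its proof uses a single parameter value and the inequality $x\le e^x$. We apply it to an envelope of the bad marginal likelihoods. Since $A$ is subadditive, the affinity of this envelope is bounded by adding up the assumed estimates.

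The ingredients have a long history. The link between affinities and tests, and the covering of shells by small balls, go back to Le Cam [9]; see also [4]. Walker [12] exploits subadditivity over a cover, with a square root in place of our minimum. Transferring a bound from a prior predictive law to the true law is an idea of Le Cam, developed by Birgé [1], who uses a lemma of Barron, and by Kleijn [8] under the name of remote contiguity. These two papers are the closest to Lemma 3.1, which can also be viewed as a Bretagnolle–Huber inequality [2] restricted to an event. The envelopes come from [3, 10, 11]. Our contribution is to combine these ideas so that the theorem reduces to one deterministic estimate.

Section 2 contains the assumptions, the theorem and its corollary on posterior contraction. The proofs are in Section 3 and rely on none of the cited results.

### 1.1. Notations and setup

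The parameter space $(\Theta,\|\cdot\|)$ is a Banach space, and $p^n_\theta$ is a density with respect to a $\sigma$-finite measure $\mu$ on the sample space $\mathcal X_n$. No independence is assumed. We write $p_0$, $P_0$ and $E_0$ for the density, law and expectation under $\theta_0$, and set

$$
Z_\theta=\log(p_0/p^n_\theta),\qquad \mathrm{KL}(\theta_0,\theta)=E_0Z_\theta,\qquad V_2(\theta_0,\theta)=E_0(Z_\theta-E_0Z_\theta)^2 .
$$

A test is a measurable map $\mathcal X_n\to[0,1]$, and $x^+=x\vee0$. We denote by $N(\varepsilon,S,d)$ the least number of $d$-balls of radius $\varepsilon$ covering $S$. Centres are taken in the set being covered, which is how covering numbers are used in [11]. As there, $\hat\lambda_n$ and the sets considered are taken to be measurable, and the densities and their envelopes to be jointly measurable.

## 2. Asymptotic behaviour of the MMLE and of the associated posterior

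We first recall the framework of [11]. Fix $K>0$ and let $B_n(\lambda)=\{\theta:\|\theta-\theta_0\|\le K\varepsilon_n(\lambda)\}$, where the rate $\varepsilon_n(\lambda)$ satisfies

$$
\tilde c_0^{-1}n\varepsilon_n(\lambda)^2\le-\log\Pi(B_n(\lambda)|\lambda)\le\tilde c_0\,n\varepsilon_n(\lambda)^2 \tag{2.1}
$$

for a constant $\tilde c_0\ge1$. Given sequences $m_n,M_n\to\infty$, the oracle rate and the oracle set are

$$
\varepsilon_{n,0}^2=\inf_{\lambda\in\Lambda_n}\Big\{\varepsilon_n(\lambda)^2:\ \varepsilon_n(\lambda)^2\ge\frac{m_n\log n}{n}\Big\}\vee\frac{m_n\log n}{n},
\qquad
\Lambda_0=\{\lambda\in\Lambda_n:\varepsilon_n(\lambda)\le M_n\varepsilon_{n,0}\}.
$$

We abbreviate $a_n=n\varepsilon_{n,0}^2$, so that $a_n\to\infty$.

For $\lambda,\lambda'\in\Lambda_n$, let $\psi_{\lambda,\lambda'}:\Theta\to\Theta$ carry $\Pi(\cdot|\lambda)$ to $\Pi(\cdot|\lambda')$. Given a loss $\rho$ on $\Lambda_n$ and a sequence $u_n\to0$, define the envelope

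$$
q^\theta_{\lambda,n}=\sup_{\rho(\lambda,\lambda')\le u_n}p^n_{\psi_{\lambda,\lambda'}(\theta)},\qquad dQ^\theta_{\lambda,n}=q^\theta_{\lambda,n}\,d\mu .
$$

For $\Lambda'\subset\Lambda_n$ put $N_n(\Lambda')=N(u_n,\Lambda',\rho)$.

The first two assumptions hold for large $n$, uniformly in $\lambda\in\Lambda_n\setminus\Lambda_0$, with some sets $\Theta_n(\lambda)\subset\Theta$ and some sequence $w_n\to\infty$.

- **(A1)** The envelopes satisfy

$$
\sup_{\theta\in B_n(\lambda)\cap\Theta_n(\lambda)}\frac{\log Q^\theta_{\lambda,n}(\mathcal X_n)}{n\varepsilon_n(\lambda)^2}=o(1),\qquad
\int_{\Theta_n(\lambda)^c}Q^\theta_{\lambda,n}(\mathcal X_n)\,d\Pi(\theta|\lambda)\le e^{-w_n^2a_n}. \tag{2.2}
$$

- **(A2)** There are constants $\zeta,c_1\in(0,1)$ and a semi-metric $d$ such that each $\theta\in\Theta_n(\lambda)$ has a test $\varphi_n(\theta)$ with

$$
E_0\varphi_n(\theta)\le e^{-c_1nd^2(\theta,\theta_0)},\qquad
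\sup_{d(\theta,\theta')\le\zeta d(\theta,\theta_0)}Q^{\theta'}_{\lambda,n}(1-\varphi_n(\theta))\le e^{-c_1nd^2(\theta,\theta_0)}. \tag{2.3}
$$

  In addition, for some $c(\lambda)\ge w_n\varepsilon_{n,0}/\varepsilon_n(\lambda)$,

$$
\Theta_n(\lambda)\setminus B_n(\lambda)\subset\{\theta:d(\theta,\theta_0)>c(\lambda)\varepsilon_n(\lambda)\}, \tag{2.4}
$$

  and for every $u\ge c(\lambda)\varepsilon_n(\lambda)$,

$$
\log N\big(\zeta u,\ \Theta_n(\lambda)\cap\{u\le d(\theta,\theta_0)\le2u\},\ d\big)\le c_1nu^2/2. \tag{2.5}
$$

The third assumption provides one good hyper-parameter.

- **(B1)** There are constants $M_1,M_2$ and a value $\lambda_0\in\Lambda_0$ with $\varepsilon_n(\lambda_0)\le M_1\varepsilon_{n,0}$ such that, for all $\theta\in B_n(\lambda_0)$,

$$
\mathrm{KL}(\theta_0,\theta)\le M_2^2\,n\varepsilon_n(\lambda_0)^2,\qquad V_2(\theta_0,\theta)\le M_2^2\,n\varepsilon_n(\lambda_0)^2 .
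$$

In [11] the last display is required on some subset of $\Lambda_0$ containing $\lambda_0$. We have taken the smallest such subset.

### 2.1. Location of the MMLE and posterior contraction

The following statement contains Theorem 2.1 of [11].

**Theorem 2.1.** *Let (A1), (A2) and (B1) hold for some $K>0$, with $w_n=o(M_n)$ and $\log N_n(\Lambda_n\setminus\Lambda_0)=o(nw_n^2\varepsilon_{n,0}^2)$. Then*

$$
P_0(\hat\lambda_n\notin\Lambda_0)=O(w_n^{-2}),
$$

*and in particular $P_0(\hat\lambda_n\in\Lambda_0)\to1$. The bound on $V_2$ in (B1) is not needed.*

We prove Theorem 2.1 in Section 3.1. The variants of the assumptions proposed in [11] are covered by the same proof; see Remark 3.1. That conditions on $V_2$ can be avoided is familiar for fixed priors [1, 6], and here it takes no extra argument.

For the contraction rate, the assumptions below are imposed for every $c_2>0$ and all large $n$, uniformly in $\lambda\in\Lambda_0$. The sets $\Theta_n(\lambda)$ and the constants may depend on $c_2$.

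- **(C1)** $\int_{\Theta_n(\lambda)^c}Q^\theta_{\lambda,n}(\mathcal X_n)\,d\Pi(\theta|\lambda)\le e^{-c_2a_n}$.
- **(C2)** Tests as in (2.3) exist, and for some $M>0$ the bound (2.5) holds for all $u\ge MM_n\varepsilon_{n,0}$.
- **(C3)** For some $C_0>0$, we have $d(\theta,\psi_{\lambda,\lambda'}(\theta))\le C_0M_n\varepsilon_{n,0}$ whenever $\rho(\lambda,\lambda')\le u_n$, $\theta\in\Theta_n(\lambda)$ and $d(\theta,\theta_0)\le MM_n\varepsilon_{n,0}$.

In [11] the last radius is printed without the factor $M$. We include it so that (C2) and (C3) together cover $\Theta_n(\lambda)$. With this reading, the next result is their Corollary 2.1.

**Corollary 2.1.** *Let (B1) and (C1)–(C3) hold, with $\log N_n(\Lambda_0)=O(n\varepsilon_{n,0}^2)$ and $P_0(\hat\lambda_n\in\Lambda_0)\to1$. Then, for some constant $M'$,*

$$
E_0\,\Pi\big(\theta:d(\theta,\theta_0)\ge M'M_n\varepsilon_{n,0}\,\big|\,\mathbf x_n;\hat\lambda_n\big)\to0 .
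$$

This is proved in Section 3.2.

## 3. Proofs

### 3.1. Proof of Theorem 2.1

We begin with the inequality that turns a small affinity (1.1) into a small probability. For the theorem, $T$ will be the indicator of a wrong selection.

**Lemma 3.1.** *Let $\Pi$ be a prior with marginal density $\bar m$. Suppose that $\mathrm{KL}(\theta_0,\cdot)\le\kappa$ on a set $B$ with $\Pi(B)\ge e^{-\kappa}$. If $T:\mathcal X_n\to[0,1]$ satisfies $T\bar m\le g$, and $A(g)\le e^{-L}$, then*

$$
(L-\kappa)\,E_0T\le\kappa+2 .
$$

*Proof.* Since $p_0e^{-Z_\theta^+}=p_0\wedge p^n_\theta$, Fubini's theorem gives

$$
\int E_0\big[Te^{-Z_\theta^+}\big]\,d\Pi(\theta)\le\int T\,(p_0\wedge\bar m)\,d\mu\le A(g)\le e^{-L}.
$$

Hence some $\theta\in B$ has $E_0[Te^{-Z_\theta^+}]\le e^{\kappa-L}$. For this $\theta$, apply $x\le e^x$ at $x=L-\kappa-Z_\theta^+$, multiply by $T$ and take expectations:

$$
(L-\kappa)\,E_0T\le E_0[TZ_\theta^+]+1. \tag{3.1}
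$$

Finally $Z_\theta^+\le Z_\theta+e^{-Z_\theta}$ and $E_0e^{-Z_\theta}\le1$, so $E_0Z_\theta^+\le\kappa+1$. ∎

To estimate affinities, put

$$
g_{\lambda,S}=\int_Sq^\theta_{\lambda,n}\,d\Pi(\theta|\lambda),\qquad \nu_\lambda(S)=A(g_{\lambda,S}),\qquad S\subset\Theta .
$$

As $p_0\wedge\sum_kg_k\le\sum_k(p_0\wedge g_k)$ for nonnegative $g_k$, both $A$ and $\nu_\lambda$ are countably subadditive. They are also monotone. As $p_0\wedge g\le\varphi p_0+(1-\varphi)g$ for every test $\varphi$,

$$
\nu_\lambda(S)\le E_0\varphi+\int_SQ^\theta_{\lambda,n}(1-\varphi)\,d\Pi(\theta|\lambda). \tag{3.2}
$$

**Lemma 3.2.** *If the tests (2.3) exist and (2.5) holds for all $u\ge r>0$, then*

$$
\nu_\lambda\big(\Theta_n(\lambda)\cap\{d(\theta,\theta_0)>r\}\big)\le3e^{-c_1nr^2/2}.
$$

*Proof.* For $u\ge r$, the shell $S=\Theta_n(\lambda)\cap\{u\le d(\theta,\theta_0)\le2u\}$ is covered by at most $e^{c_1nu^2/2}$ balls of radius $\zeta u$ centred in $S$. By (3.2), applied with the test of its centre, each ball has $\nu_\lambda\le2e^{-c_1nu^2}$. Therefore

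$$
\nu_\lambda(S)\le2e^{-c_1nu^2/2}. \tag{3.3}
$$

The shells with $u=r\sqrt j$, $j\ge1$, cover the set in the statement. With $y=e^{-c_1nr^2/2}$, their bounds sum to $2y/(1-y)$, which is at most $3y$ if $y\le1/3$. If $y>1/3$, use $\nu_\lambda\le1$. ∎

We now prove the theorem, for $n$ large. Let $\lambda_1,\dots,\lambda_N$, with $N=N_n(\Lambda_n\setminus\Lambda_0)$, be the centres of a $u_n$-cover of $\Lambda_n\setminus\Lambda_0$, and set $g=\sum_ig_{\lambda_i,\Theta}$. If $\hat\lambda_n\notin\Lambda_0$, then $\rho(\lambda_i,\hat\lambda_n)\le u_n$ for some $i$, and so

$$
\bar m(\mathbf x_n|\lambda_0)\le\bar m(\mathbf x_n|\hat\lambda_n)=\int p^n_{\psi_{\lambda_i,\hat\lambda_n}(\theta)}(\mathbf x_n)\,d\Pi(\theta|\lambda_i)\le g(\mathbf x_n). \tag{3.4}
$$

For $\lambda\in\Lambda_n\setminus\Lambda_0$, split $\Theta$ into $B_n(\lambda)\cap\Theta_n(\lambda)$, $\Theta_n(\lambda)^c$ and $\Theta_n(\lambda)\setminus B_n(\lambda)$. On the first two sets use (3.2) with $\varphi=0$, together with (2.1) and (2.2). On the third use (2.4) and Lemma 3.2 with $r=c(\lambda)\varepsilon_n(\lambda)\ge w_n\varepsilon_{n,0}$. This gives

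$$
\nu_\lambda(\Theta)\le e^{-n\varepsilon_n(\lambda)^2/(2\tilde c_0)}+e^{-w_n^2a_n}+3e^{-c_1w_n^2a_n/2}\le5e^{-2\gamma w_n^2a_n}, \tag{3.5}
$$

where $\gamma=(c_1\wedge\tilde c_0^{-1})/4$ and we used $\varepsilon_n(\lambda)>M_n\varepsilon_{n,0}\ge w_n\varepsilon_{n,0}$. Since $\log N=o(w_n^2a_n)$, subadditivity yields

$$
A(g)\le5Ne^{-2\gamma w_n^2a_n}\le e^{-\gamma w_n^2a_n}.
$$

By (B1) and (2.1), the prior $\Pi(\cdot|\lambda_0)$ and the set $B_n(\lambda_0)$ meet the conditions of Lemma 3.1 with $\kappa=Ca_n$, where $C=M_1^2(M_2^2\vee\tilde c_0)$. By (3.4) we may take $T=\mathbf 1\{\hat\lambda_n\notin\Lambda_0\}$, and we conclude that

$$
P_0(\hat\lambda_n\notin\Lambda_0)\le\frac{Ca_n+2}{(\gamma w_n^2-C)\,a_n}=O(w_n^{-2}).\qquad∎
$$

**Remark 3.1.** The three variants of the assumptions given in [11] change only the constants.

1. If $\tilde c_0=1$, the $o(1)$ in (2.2) may be replaced by an upper bound $c<1$. The first term of (3.5) becomes $e^{-(1-c)n\varepsilon_n(\lambda)^2}$.
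2. In (B1), the ball $B_n(\lambda_0)$ may be replaced by a subset of prior mass at least a constant times $e^{-K_2n\varepsilon_n(\lambda_0)^2}$, with $K_2$ fixed. Take this subset as $B$ and enlarge $C$.
3. Their condition (A2 bis) replaces (2.4) and (2.5) by a cover of $\Theta_n(\lambda)\setminus B_n(\lambda)$ with sets $S_j\subset\Theta_n(\lambda)\cap\{d(\theta,\theta_0)>r_j\}$ such that $\log N(\zeta r_j,S_j,d)\le c_1nr_j^2/2$ and $\sum_je^{-c_1nr_j^2/2}=O(e^{-w_n^2a_n})$. The outer radius of the shell played no part in (3.3). So (3.3) applies to $S_j$ with $u=r_j$, and the third term of (3.5) becomes $O(e^{-w_n^2a_n})$.

### 3.2. Proof of Corollary 2.1

Here we use the bound on $V_2$. Suppose that in Lemma 3.1 also $V_2(\theta_0,\cdot)\le\kappa$ on $B$, and that $L=3\kappa$. Insert $Z_\theta^+\le\kappa+|Z_\theta-E_0Z_\theta|$ in (3.1). The Cauchy–Schwarz inequality and $T^2\le T$ give $\kappa E_0T\le(\kappa E_0T)^{1/2}+1$, whence

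$$
E_0T\le3/\kappa. \tag{3.6}
$$

Keep $\kappa=Ca_n$, choose $c_3$ with $\log N_n(\Lambda_0)\le c_3a_n$, and fix $c_2=c_3+3C+1$. Let $(\lambda_i)$ now be the centres of a minimal $u_n$-cover of $\Lambda_0$. With $M'=M+C_0+1$, put

$$
D=\{d(\theta,\theta_0)\ge M'M_n\varepsilon_{n,0}\},\qquad
S_i=\Theta_n(\lambda_i)^c\cup\{d(\theta,\theta_0)>MM_n\varepsilon_{n,0}\},
$$

and let $T=\mathbf 1\{\hat\lambda_n\in\Lambda_0\}\,\Pi(D|\mathbf x_n;\hat\lambda_n)$ and $g=\sum_ig_{\lambda_i,S_i}$.

If $\hat\lambda_n\in\Lambda_0$, pick $i$ with $\rho(\lambda_i,\hat\lambda_n)\le u_n$. By (C3) and the triangle inequality, $\psi_{\lambda_i,\hat\lambda_n}(\theta)\in D$ forces $\theta\in S_i$. Hence

$$
T\,\bar m(\mathbf x_n|\lambda_0)\le\int_Dp^n_\theta(\mathbf x_n)\,d\Pi(\theta|\hat\lambda_n)\le g_{\lambda_i,S_i}(\mathbf x_n)\le g(\mathbf x_n).
$$

If $\hat\lambda_n\notin\Lambda_0$, then $T=0$ and again $T\,\bar m(\mathbf x_n|\lambda_0)\le g(\mathbf x_n)$. By (C1), (C2) and Lemma 3.2, for large $n$,

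$$
A(g)\le e^{c_3a_n}\big(e^{-c_2a_n}+3e^{-c_1M^2M_n^2a_n/2}\big)\le e^{-3\kappa}.
$$

Thus (3.6) applies, and $E_0\Pi(D|\mathbf x_n;\hat\lambda_n)\le P_0(\hat\lambda_n\notin\Lambda_0)+3/(Ca_n)\to0$. ∎

## References

[1] Birgé, L. (2015). About the non-asymptotic behaviour of Bayes estimators. *J. Statist. Plann. Inference* **166**, 67–77.

[2] Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete* **47**, 119–137.

[3] Donnet, S., Rivoirard, V., Rousseau, J. and Scricciolo, C. (2018). Posterior concentration rates for empirical Bayes procedures with applications to Dirichlet process mixtures. *Bernoulli* **24**, 231–256.

[4] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

[5] Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* **35**, 192–223.

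[6] Ghosal, S. and van der Vaart, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge University Press.

[7] Giordano, M. and Szabó, B. On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. Preprint, arXiv:2612.42746.

[8] Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49**, 182–202.

[9] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

[10] Petrone, S., Rousseau, J. and Scricciolo, C. (2014). Bayes and empirical Bayes: do they merge? *Biometrika* **101**, 285–302.

[11] Rousseau, J. and Szabó, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.* **45**, 833–865. arXiv:1504.04814.

[12] Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32**, 2028–2043.

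[13] Zhang, F. and Gao, C. (2020). Convergence rates of empirical Bayes posterior distributions: a variational perspective. Preprint, arXiv:2009.03969.
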